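# Detecting synchrony in point processes with frequent rate changes: a multiple filter test and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent neurons can appear synchronous when their firing rates change together. The usual remedies, segmentation and local rate correction, can fail once the sections of constant rate are shorter than $\sqrt T$, where $T$ is the recording time. We determine the limit that applies to all methods. We consider pairs of weakly dependent point processes with varying variance whose rates are unknown step functions, with change points at least $L$ apart. The minimax error in estimating the rate of excess coincidences has exact order $T^{-1/2}+T^{-1/4}L^{-1}$. This holds for all $L$ above a multiple of $\log T$, and for Poisson processes for all $L\ge40$. Hence the parametric rate is attainable if and only if $L$ is at least of order $T^{1/4}$, which allows about $T^{3/4}$ rate changes of arbitrary, possibly undetectable, heights. Above this threshold, up to logarithms, a multiple filter test performs as if both rates were known, and it needs no minimal spacing. Below the threshold, the optimal estimator uses each rate change as evidence that no other change is nearby.

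## 1. Introduction

Parallel spike trains are recorded in order to learn whether neurons coordinate their firing. The standard evidence is an excess of nearly coincident spikes. Such an excess also arises between independent neurons whose rates rise and fall together [Brody (1999)], and without restrictions on the rates the two explanations cannot be separated [Amarasingham, Geman and Harrison (2015)]. For a single recording, two remedies are common. One corrects the coincidence count locally, by moving windows, jitter or kernel smoothing [Grün, Diesmann and Aertsen (2002), Amarasingham et al. (2012), Chen et al. (2023)]. The other locates the rate changes and analyzes the sections between them. The multiple filter test (MFT) of Messer et al. (2014) was designed as the first step of the latter approach.

In this paper we ask how many rate changes an analysis of synchrony can tolerate. Suppose that the change points of each neuron are at least $L$ apart, and that nothing is known about their number, positions or heights. We show that the smallest possible error in the estimated rate of excess coincidences is of order

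$$r_{T,L}:=\frac1{\sqrt T}+\frac1{T^{1/4}L}.\tag{1}$$

This is also the order of the weakest synchrony that can be distinguished from independence. The critical spacing is therefore $T^{1/4}$. Even with a number of changes proportional to $T$, the error can be of order $T^{-1/4}$.

The detection of the changes themselves is well understood; see Kirch and Klein (2021) for renewal processes, and Verzelen et al. (2023) and Jang and Walther (2024) for optimality. These results concern changes large enough to be found, whereas a coincidence count is also affected by the others. Methods based on estimated regression functions require the product of the two estimation errors to be $o(T^{-1/2})$ [Shah and Peters (2020)]. For step functions this amounts to $o(\sqrt T)$ changes. The same restriction arises for ordinary difference-based covariance estimators, whose worst-case bias is of the order of the number of changes divided by $T$ [cf. Tecuapetla-Gómez and Munk (2017)]. For smooth regression functions, minimax rates of related functionals were studied by Robins et al. (2009).

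Closest to our question are Hao, Niu and Xiao (2023) and Liu et al. (2025). They observe that, under a minimal spacing, mean shifts bias the *auto*covariance by a linear function of the lag, which a quadratic form can remove exactly. This relies on both factors having the same change points. Two neurons may react with different latencies, and we will see that no such correction then exists. To our knowledge, neither the threshold $T^{1/4}$ nor the rate (1) has been obtained before.

Section 2 introduces the model. In Section 3 we combine local centering with multiple filters and obtain a test that is asymptotically equivalent to the one based on the true rates. Section 4 contains the upper and lower bounds that give (1), and Section 5 compares them with the two standard remedies. All proofs of the theorems are in the Appendix.

## 2. The point process model

### 2.1. Pairs of processes with varying variance

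Let $\Phi_1,\Phi_2$ be point processes on $(0,T]$, $T\in\mathbb N$. The time unit is the width of the bins in which coincidences are counted. We write
$$X_t=\Phi_1((t-1,t]),\qquad Y_t=\Phi_2((t-1,t]),\qquad f_t=\mathbb EX_t,\qquad g_t=\mathbb EY_t,$$
and $\tilde\zeta=\zeta-\mathbb E\zeta$ for any random variable $\zeta$. The mixing coefficient $\beta(k)$ is the maximum over $t$ of the total variation distance between the joint law of $(X_s,Y_s)_{s\le t}$ and $(X_s,Y_s)_{s\ge t+k}$ and the product of their laws.

**Definition 2.1.** Fix $B\ge4$. The pair $(\Phi_1,\Phi_2)$ belongs to $\mathscr M$ if there are step functions $\lambda_1,\lambda_2:(0,T]\to[0,B]$ and a number $\rho$ such that, for all $t$ and $k$,

$$\mathbb Ee^{X_t/B}\le B,\qquad \mathbb Ee^{Y_t/B}\le B,\qquad \beta(k)\le Be^{-k/B},\tag{2}$$

$$f_t=\int_{t-1}^t\lambda_1(s)\,ds,\qquad g_t=\int_{t-1}^t\lambda_2(s)\,ds,\tag{3}$$

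$$\operatorname{Cov}(X_t,Y_t)=\rho.\tag{4}$$

We call $\rho$ the *synchrony*. Other lags are treated by shifting $\Phi_2$. The discontinuities of $\lambda_i$ are its *change points*, and they divide $(0,T]$ into its *sections*. The change points of $\lambda_1$ and $\lambda_2$ need not agree. Variances and serial correlations may vary freely within (2).

### 2.2. Examples

*Renewal processes.* Take finitely many life time distributions with a density and an exponential moment, for instance Gamma distributions. Cut $(0,T]$ into pieces of length at least one. On each piece, observe an independent stationary renewal process with one of these distributions. Such processes mix exponentially fast [Asmussen (2003), Section VII.2]. Hence two independent trains of this kind form an element of $\mathscr M$ with $\rho=0$, for suitable $B$. Adding the same independent Poisson process of rate $\rho$ to both gives synchrony $\rho$.

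A switch that alters only the variance of the life times is not a change point. The pasting follows Messer et al. (2014), except that they let the variance depend on the index of the life time, while here it depends on time.

*Poisson processes with injected pairs.* Let the bins be independent, with $X_t=X_t'+Z_t$ and $Y_t=Y_t'+Z_t$ for independent Poisson variables $X'_t,Y'_t,Z_t$ of means $f_t-\rho$, $g_t-\rho$ and $\rho$. Place all events independently and uniformly in their bins. Each train is then a Poisson process, and the trains are independent if $\rho=0$.

### 2.3. Hypotheses and spacing of the change points

We test

- $H_0$: $\Phi_1$ and $\Phi_2$ are independent, against
- $H_A$: $\rho\ne0$.

If the rates were known, one would use
$$\rho^*=\frac1T\sum_{t=1}^T(X_t-f_t)(Y_t-g_t).$$

We measure the frequency of rate changes in two ways. The first is
$$\Lambda=\sum_S\min(1,1/|S|),$$
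where the sum runs over the sections of both rate functions and $|S|$ denotes length. The second is a minimal spacing.

**Definition 2.2.** Let $L\ge1$ and $w\in\mathbb N$. The class $\mathscr M(L,w)$ consists of the pairs in $\mathscr M$ for which any two change points of the same rate function are at least $L$ apart, and $\operatorname{Cov}(X_s,Y_t)=0$ whenever $|s-t|\ge w$. The subclass $\mathscr P(L)\subset\mathscr M(L,1)$ consists of the Poisson processes with injected pairs whose rates are constant on bins and lie in $[1/2,3/2]$.

The condition on the range $w$ and condition (4) hold automatically under $H_0$. In $\mathscr M(L,w)$ we have $\Lambda\le 2T/L^2+4$.

## 3. A multiple filter test for synchrony

### 3.1. Derivation of the test

The test has two ingredients. The first is local centering. For integers $w,m\ge1$ let

$$U_t=(X_t-\bar X_t)(Y_t-\bar Y_t),\qquad \bar X_t=\frac1m\sum_{s=w}^{w+m-1}X_{t+s},\qquad \bar Y_t=\frac1m\sum_{s=w}^{w+m-1}Y_{t-s}.\tag{5}$$

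The two baselines come from separate parts of the data, as in the cross-fitting of Newey and Robins (2018).

The second ingredient is a filtered derivative with a gap. For an integer window size $h$ let $I_j=((j-1)h,jh]$ be the $j$th *block*, and put

$$G^{(i)}_{j,a}=\frac{\Phi_i(I_{j+a})-\Phi_i(I_{j-a})}{\sqrt h},\qquad i=1,2.\tag{6}$$

The statistic $G^{(i)}_{j,2}$ reacts to a change point in $I_j$, but it is almost independent of the events in $I_j$.

Heuristically, changes of height $\delta$ in both rates add an amount of order $\delta^2$ to $\sum_tU_t$. If $\delta^2L$ is large, a filter sees the change and its neighborhood can be dropped. Otherwise the change costs about $1/L$ at most. Thus $T/L$ changes cost about $T/L^2$, which is below the noise level $\sqrt T$ when $L\gg T^{1/4}$.

Since the section lengths are unknown and may differ, we use many windows at once, following Messer et al. (2014). For large $T$, take $w=m=\lceil\log^2T\rceil$ in (5) and set
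$$H=\{4m,8m,16m,\dots\}\cap[1,T^{1/4}],\qquad \bar h=\max H,\qquad Q=\log^5T.$$
The analysis region is $\tau=(2\bar h,(\lfloor T/\bar h\rfloor-2)\bar h]$. For each $h\in H$, a block $I_j\subset\tau$ is *flagged* if $\max_i|G^{(i)}_{j,2}|>Q$. A bin $t\in\tau$ is *retained* if it lies in no flagged block. We define $\hat\rho_{\rm MF}$ as the mean of $U_t$ over the retained bins, and as zero if there are none.

### 3.2. Variance estimation and limit distribution

Let $\sigma_T^2=T\operatorname{Var}(\rho^*)$. To estimate it, divide $\tau$ into runs $J$ of $m^2$ consecutive bins, omit an incomplete last run, and put
$$\hat\sigma^2=\frac1T\sum_J\Big(\sum_{t\in J}U_t\Big)^2.$$

**Theorem 3.1.** *Consider any sequence of pairs in $\mathscr M$, with $B$ fixed and $T\to\infty$, such that*

$$\Lambda\le\sqrt T\,(\log T)^{-28}.\tag{7}$$

(a) *We have $\sqrt T(\hat\rho_{\rm MF}-\rho^*)\to0$ in probability.*

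(b) *If also $\rho=O(T^{-1/2})$ and $\liminf\sigma_T>0$, then $\sqrt T(\hat\rho_{\rm MF}-\rho)/\hat\sigma\to N(0,1)$ in distribution.*

*Both statements persist if each $\lambda_i:(0,T]\to[0,B]$ is the sum of a step function, to which $\Lambda$ refers, and a drift $\psi_i$ with $|\psi_i(s)-\psi_i(t)|\le B(|s-t|/T)^\gamma$ for a fixed $\gamma>1/4$.*

Comparing $\sqrt T\hat\rho_{\rm MF}/\hat\sigma$ with a normal quantile thus gives a test with the correct asymptotic level and the same local power as the test based on $\rho^*$.

Condition (7) holds for large $T$ if the spacing is at least $L=T^{1/4}\log^{15}T$. It also admits many short sections. For example, if the section lengths are independent and uniform on $(0,L]$, then $\mathbb E\Lambda=O(TL^{-2}\log L)$, so (7) holds with probability tending to one.

## 4. The minimax rate for a given spacing

### 4.1. Two weighted estimators

For $L\ll T^{1/4}$, dropping visible changes leaves a bias of order $L^{-2}$. This can be improved. A large bias requires many rate changes, and each change guarantees that the same rate is constant for a time $L$ before and after it. We can therefore measure synchrony next to the changes. The changes need not be individually detectable for this to work.

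Take $m=1$ in (5), with $w$ from Definition 2.2, so that $U_t=(X_t-X_{t+w})(Y_t-Y_{t-w})$. Let
$$h=\lfloor\min(L/20,T^{1/4})\rfloor,\qquad n=\lfloor T/h\rfloor-14.$$
For $j=3,\dots,n+2$ define $R_j=\sum_{t\in I_j}U_t$ and the weights

$$V_j=\frac1{1+(G^{(1)}_{j,2})^2+(G^{(2)}_{j,2})^2},\qquad W_j=\sum_{i=1}^2\frac{G^{(i)}_{j+7,1}\,G^{(i)}_{j+7,3}}{1+(G^{(i)}_{j+7,5})^2}.\tag{8}$$

The weight $V_j$ is small if $I_j$ contains a large change. The weight $W_j$ can be negative. Apart from a small mixing error, its mean is nonnegative, is positive if $I_{j+7}$ contains a change point, and is zero whenever $R_j$ is biased.

Let $\bar V$ and $\bar W$ be the averages of the weights over the $n$ values of $j$, and put
$$\hat\rho_V=\frac{\sum_jV_jR_j}{nh\bar V},\qquad \hat\rho_W=\frac{\sum_jW_jR_j}{nh\bar W}.$$
The estimator $\hat\rho$ equals $\hat\rho_W$ if $\bar W\ge hT^{-1/4}$, and $\hat\rho_V$ otherwise. In both cases it is truncated to $[-T^{1/4},T^{1/4}]$. It can be computed from the bin counts in $O(T)$ steps.

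### 4.2. Upper and lower bound

**Theorem 4.1.** *There are constants $C,T_0$, depending only on $B$ and $w$, such that for $T\ge T_0$ and $L\ge C\log T$, every pair in $\mathscr M(L,w)$ satisfies*
$$\mathbb E|\hat\rho-\rho|\le C\,r_{T,L}.$$
*For pairs with $\beta(w)=0$, the condition $L\ge40w$ suffices.*

By Markov's inequality, rejecting $H_0$ when $|\hat\rho|>Cr_{T,L}/\alpha$ gives level $\alpha$, and power at least $1-\alpha$ when $|\rho|>2Cr_{T,L}/\alpha$. No method achieves a smaller order, even for Poisson processes.

**Theorem 4.2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all $T,L\ge1$ and every test $\varphi(\Phi_1,\Phi_2)\in[0,1]$,*
$$\sup_{\mathscr P(L),\ \rho=0}\mathbb E\varphi\ +\sup_{\mathscr P(L),\ \rho\ge c\,r_{T,L}}\mathbb E(1-\varphi)\ \ge\ 1-\varepsilon.$$
*Moreover, every estimator $\check\rho$ satisfies $\sup_{\mathscr P(L)}\mathbb E|\check\rho-\rho|\ge c'r_{T,L}$ with an absolute constant $c'>0$.*

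Together the two theorems establish (1). Theorem 4.2 also shows that the right-hand side of (7) cannot be replaced by any sequence of larger order than $\sqrt T$.

### 4.3. Unknown spacing and varying synchrony

If $L$ is unknown, the method of Lepski (1990) applies. Compute $\hat\rho$ with each window $h\in H$, and surround it by an interval of half-width $h^{-1}T^{-1/4}\log^2T$. Intersect these intervals in order of increasing $h$, stopping before the intersection becomes empty. By Theorem 4.1, applied with spacing $20h$, and Markov's inequality, all intervals with $20h\le L$ contain $\rho$ with probability $1-O(1/\log T)$. If $L\ge20\min H$, every point of the intersection is therefore within $O_P(r_{T,L}\log^2T)$ of $\rho$.

Condition (4) can also be relaxed. If $\operatorname{Cov}(X_t,Y_t)$ varies in an interval $[\rho_-,\rho_+]$, then under the remaining conditions of Theorem 4.1,

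$$\mathbb E\operatorname{dist}(\hat\rho,[\rho_-,\rho_+])\le C\big(r_{T,L}+(\rho_+-\rho_-)T^{-1/4}\big).\tag{9}$$

This is shown at the end of Section A.3.

## 5. Comparison with the standard remedies

### 5.1. Local rate correction

Suppose that the coincidence count is corrected by its expectation under interval jitter, or by a product of rate estimates with deterministic windows or kernels. The result is bilinear in the two trains. The next statement covers all such corrections.

**Proposition 5.1.** *Let $L\in\mathbb N$. Every estimator of the form*
$$\iint a(s,t)\,\Phi_1(ds)\,\Phi_2(dt)+a_1(\Phi_1)+a_2(\Phi_2),$$
*with deterministic functions $a,a_1,a_2$ and integrable terms, has absolute bias at least $1/(2048L)$ for some pair in $\mathscr P(L)$.*

These estimators need $L$ of order at least $\sqrt T$ to attain the parametric rate. For $L\le T^{1/4}$ they lose a factor of order at least $T^{1/4}$ against (1).

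### 5.2. Segmentation

The following example shows the same barrier for segmentation by the MFT, with windows proportional to $T$. Let two independent Poisson processes have a common rate that alternates between $1+L^{-1/2}$ and $1-L^{-1/2}$ on sections of integer length $L$, where $L\to\infty$ and $L=o(\sqrt T)$.

The mean counting functions differ from $t$ by at most $\sqrt L$, and the life times are those of a standard Poisson process up to factors $1+o(1)$. The MFT statistic therefore has its null limit. With probability tending to $(1-\alpha)^2$, neither train is split. The sample covariance of the whole recording is $1/L+O_P(T^{-1/2})$, so synchrony is then falsely reported.

## 6. Discussion

We have determined how accurately synchrony can be separated from unknown rate changes. Local centering is harmed by large changes, and segmentation by small ones. Their combination lowers the required section length from $T^{1/2}$ to $T^{1/4}$, and Theorem 4.2 shows that it cannot be lowered further. Multiple filters are thus a valid preprocessing step for this analysis even when most change points cannot be found.

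The least favorable rate changes have height of order $T^{-1/8}$, for every $L\le T^{1/4}$. They imitate synchrony through latencies of a single bin between the two neurons. This mechanism has no counterpart for the autocovariance of one series.

The results are theoretical. We have not optimized the constants or the logarithms in Section 3, and practical use would require calibrated windows and thresholds. Theorem 4.1 leaves open the range $L=o(\log T)$ for processes with unbounded dependence range. We also do not know whether the logarithmic loss for unknown $L$ is necessary.

## Appendix

Section A.1 collects three standard tools. The upper bounds are proved in Sections A.2 and A.3, and the lower bounds in Section A.4.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $B$, on $\gamma$, and in Section A.3 on $w$. In Section A.4 they are absolute. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$. Outside Section A.4, $T$ is assumed large.

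### A.1. Technical preliminaries

Part (a) of the first lemma goes back to Eberlein (1984).

**Lemma A.1.** *Assume (2).*

(a) *Consider the counts in $k$ intervals of bins, with distance at least $d$ between successive intervals. Let $\mathbb E^*$ refer to the law under which these $k$ groups are independent, with unchanged marginals. This law is within total variation distance $k\beta(d)$ of the true one, and every function $\zeta$ of these counts satisfies*
$$|\mathbb E\zeta-\mathbb E^*\zeta|\le\big(2k\beta(d)\big)^{1/2}\big(\mathbb E\zeta^2+\mathbb E^*\zeta^2\big)^{1/2}.$$

(b) *Let $\zeta_j$ be a function of the counts in $I_{j-k}\cup\dots\cup I_{j+k}$, with $\|\zeta_j\|_p\le C_p$ for all $j$ and $p$. Then, for all real $a_j$ and all index sets $\mathcal I$,*
$$\operatorname{Var}\sum_ja_j\zeta_j\le C\sum_ja_j^2,\qquad\Big\|\sum_{j\in \mathcal I}\tilde\zeta_j\Big\|_p\le C_p'\sqrt{|\mathcal I|}.$$
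*The constants depend on $k$ and $(C_p)$, but not on the block length $h\ge1$.*

(c) *For all real $a_{st}$, we have $\operatorname{Var}\sum_{s,t}a_{st}\tilde X_s\tilde Y_t\le C\sum_{s,t}a_{st}^2$.*

*Proof.* For (a), split off one group at a time. Then apply the Cauchy–Schwarz inequality to $\int|\zeta|\,d|P-P^*|$.

For (b), consider a joint cumulant of fixed order of the $\zeta_j$, and split its indices at their largest gap. The cumulant vanishes when the two parts are made independent. By (a) and (2), this changes each joint moment by an amount exponentially small in the gap. So the cumulant is exponentially small in the diameter of its index set. Order two gives the variance bound. Further, every cumulant of $\sum_{j\in \mathcal I}\tilde\zeta_j$ is $O(|\mathcal I|)$ and the first is zero. This gives the moment bound for even $p$, and hence for all $p$.

For (c), $\operatorname{Cov}(\tilde X_s\tilde Y_t,\tilde X_{s'}\tilde Y_{t'})$ is the sum of a fourth cumulant and two products of covariances. By the same argument, its absolute values have a bounded sum over $(s',t')$, uniformly in $(s,t)$. ∎

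**Lemma A.2.** *Assume (2) and let $w=m=\lceil\log^2T\rceil$ in (5). There is an event $\mathcal E$, whose complement has negligible probability, on which*
$$\Big|\sum_{t\in I}\tilde X_t\Big|+\Big|\sum_{t\in I}\tilde Y_t\Big|\le Cm^2\sqrt{|I|},\qquad\Big|\sum_{t\in I}\tilde U_t\Big|\le Cm^3\sqrt{|I|}$$
*for all intervals $I$ of bins on which the summands are defined.*

*Proof.* Truncate all counts at $m$. By (2), this alters the data with negligible probability and the expectations by negligible amounts. The uncentered summands are then bounded in absolute value by $b=m$ or $b=m^2$.

Split $I$ into residue classes modulo $5m$. Within one class the summands depend on intervals at distance at least $m$, so by Lemma A.1(a) we may treat them as independent. By Hoeffding's inequality, the centered sum over a class of size $k$ exceeds $2b\sqrt{km}$ in absolute value with probability at most $2e^{-2m}$. Summing these bounds over the classes gives at most $5bm\sqrt{|I|}$. A union bound over intervals and classes completes the proof. ∎

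The last tool is the Poisson version of the isometry of Bargmann (1961).

**Lemma A.3.** *Let $\Pi$ be the law of $d$ independent Poisson variables with means $\mu_i>0$. Let $\nu$ be a signed measure on $\mathbb N_0^d$ with an entire generating function, and put*
$$F(u)=e^{-\sum_i\mu_iu_i}\sum_z\nu(z)\prod_i(1+u_i)^{z_i},\qquad u\in\mathbb C^d.$$
*Let $\mathbf E$ refer to independent, rotationally invariant complex Gaussian variables $u_i$ with $\mathbf E|u_i|^2=1/\mu_i$. If $\mathbf E|F|^2<\infty$, then $\sum_z\nu(z)^2/\Pi(z)=\mathbf E|F|^2$.*

*Proof.* In multi-index notation, define the Charlier polynomials by $e^{-\sum\mu_iu_i}(1+u)^z=\sum_k\pi_k(z)u^k/k!$. The product of these generating functions at $u$ and $u'$ has $\Pi$-expectation $\exp\sum_i\mu_iu_iu_i'$. Hence the $\pi_k$ are orthogonal in $L^2(\Pi)$ with squared norms $k!\mu^k$, and the measure $\pi_k\Pi$ has transform $\mu^ku^k$.

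Under $\mathbf E$, the monomials $\mu^ku^k$ are orthogonal with the same squared norms. The Taylor series of $F$ thus defines $\phi\in L^2(\Pi)$ with $\|\phi\|^2=\mathbf E|F|^2$ such that $\phi\Pi$ has transform $F$. Generating functions determine measures, so $\nu=\phi\Pi$. ∎

### A.2. Proof of Theorem 3.1

We treat the version with drift. Let $K$ be the total number of change points. At most $\Lambda$ sections are shorter than one, and by the Cauchy–Schwarz inequality there are at most $\sqrt{2T\Lambda}$ others. Thus (7) gives

$$K\le CT^{3/4}(\log T)^{-14}.\tag{10}$$

Put $d_t=\mathbb E(X_t-\bar X_t)$ and $e_t=\mathbb E(Y_t-\bar Y_t)$. By Lemma A.1(a), $\mathbb EU_t=\rho+d_te_t$ up to a negligible error.

The drift contributes at most $B\sqrt h(4h/T)^{1/4}=o(1)$ to $\mathbb EG^{(i)}_{j,2}$. On $\mathcal E$ we also have $|\tilde G^{(i)}_{j,2}|\le Cm^2=o(Q)$. So on $\mathcal E$, each $G^{(i)}_{j,2}$ is within $Q/2$ of the contribution of the step function to its mean.

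*Step 1: few bins are dropped.* Call $I_j$ *exposed* if $I_{j-2}\cup\dots\cup I_{j+2}$ contains a change point. For each $h$ there are at most $5K$ exposed blocks, and on $\mathcal E$ no other block is flagged. Hence at most $10K\bar h=o(T)$ bins are dropped. The number $M$ of retained bins satisfies $M/T\to1$ in probability.

*Step 2: the retained bins carry little bias.* We work on $\mathcal E$. Let $t$ be retained. If $\lambda_1$ has no change point in $(t-1,t+2m)$, then $|d_t|\le C(m/T)^\gamma$. Otherwise assign $t$ to one such change point. Each change point receives at most $2m+1$ bins. Let $\delta$ be its height and $\ell$ the length of the shorter adjacent section.

If $\ell<16m$, then $d_t^2\le B^2\le Cm\min(1,1/\ell)$.

If $\ell\ge16m$, then $|d_t|\le|\delta|+C(m/T)^\gamma$. Take the largest $h\in H$ with $4h\le\ell$, so that $h\ge\min(\ell/8,\bar h)$, and let $t\in I_j$. The change point lies in $I_j\cup I_{j+1}$. Therefore $I_{j-2}$ and $I_{j+2}$ lie in the two sections adjacent to it. Since $I_j$ is not flagged, $\sqrt h|\delta|\le2Q$, and so $\delta^2\le CQ^2(1/\ell+1/\bar h)$.

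Each section is adjacent to at most two change points, and the symmetric argument applies to $e_t$. With (7), (10) and $\gamma>1/4$ we obtain
$$\sum_{t\text{ retained}}|d_te_t|\le CmQ^2(\Lambda+K/\bar h)+CT(m/T)^{2\gamma}=o(\sqrt T).$$

*Step 3: the selection does not disturb the noise.* Let $\mathcal D$ be the union of the blocks that are both exposed and flagged. On $\mathcal E$ this is the set of dropped bins. For a block $J\subset\tau$ of length $\bar h$, put $\zeta_J=\sum_{t\in\mathcal D\cap J}\tilde U_t$.

The event $\{t\in\mathcal D\}$ depends only on bins at distance more than $4m$ from $t$, whereas $U_t$ depends on bins at distance less than $2m$. By Lemma A.1(a) with three groups, $\mathbb E\zeta_J$ is negligible.

Let $k_J$ be the number of exposed blocks, of any size, in $J$. Then $\mathcal D\cap J$ consists of at most $k_J$ disjoint intervals. Lemma A.2 gives $\zeta_J^2\le Cm^6k_J\bar h$ on $\mathcal E$, and the contribution of $\mathcal E^c$ to $\mathbb E\zeta_J^2$ is negligible. If the indices of $J$ and $J'$ differ by at least six, $\operatorname{Cov}(\zeta_J,\zeta_{J'})$ is negligible by Lemma A.1(a). Since $\sum_Jk_J\le5K|H|$, (10) yields
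$$\mathbb E\Big(\sum_{t\in\mathcal D}\tilde U_t\Big)^2\le Cm^6\bar hK\log T+o(1)=o(T).$$

*Step 4: comparison with $\rho^*$.* Let $I\subset\tau$ be an interval of at least $m$ bins. Expanding (5) shows that
$$\sum_{t\in I}\big(\tilde U_t-(\tilde X_t\tilde Y_t-\rho)\big)$$
is the sum of two terms. One is a linear form in the centered counts, whose squared coefficients sum to at most $4\sum_{t\in I}(d_t^2+e_t^2)$. The other is the centered version of a form $\sum a_{st}\tilde X_s\tilde Y_t$, with $O(m|I|)$ nonzero coefficients, each at most $3/m$ in absolute value. By Lemma A.1(b) and (c),

$$\operatorname{Var}\sum_{t\in I}(U_t-\tilde X_t\tilde Y_t)\le C\frac{|I|}m+C\sum_{t\in I}(d_t^2+e_t^2).\tag{11}$$

Moreover,

$$\sum_{t\in\tau}(d_t^2+e_t^2)\le CKm+CT(m/T)^{2\gamma}=O(T^{3/4}).\tag{12}$$

For $I=\tau$, the bound (11) is therefore $o(T)$. By Lemma A.1(b), the $O(\bar h)$ bins outside $\tau$ contribute $o_P(\sqrt T)$ to $T(\rho^*-\rho)$, and $T(\rho^*-\rho)=O_P(\sqrt T)$. Combining the steps, we have on $\mathcal E$
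$$M(\hat\rho_{\rm MF}-\rho)=\sum_{t\in\tau}\tilde U_t-\sum_{t\in\mathcal D}\tilde U_t+o(\sqrt T)=T(\rho^*-\rho)+o_P(\sqrt T).$$
Since $M/T\to1$, this proves (a).

*Step 5: the limit distribution.* Divide $1,\dots,T$ into runs of $m^2$ bins separated by gaps of $m$ bins. The gaps contribute variance $O(T/m)$ to $T(\rho^*-\rho)$. By Lemma A.1, the sums over the runs may be treated as independent, have total variance $T\sigma_T^2+o(T)$, and have fourth moments $O(m^4)$. Lyapunov's theorem gives $\sqrt T(\rho^*-\rho)/\sigma_T\to N(0,1)$.

For the runs $J$ that define $\hat\sigma^2$, put $\xi_J=\sum_{t\in J}(\tilde X_t\tilde Y_t-\rho)$. By (11), (12) and the formula for $\mathbb EU_t$,
$$\sum_J\mathbb E\Big(\sum_{t\in J}U_t-\xi_J\Big)^2\le C\big(T/m+m^2T^{3/4}+m^2T\rho^2\big)=o(T).$$
The covariances of the variables $\tilde X_t\tilde Y_t$ decay exponentially, so $T^{-1}\sum_J\xi_J^2$ has mean $\sigma_T^2+o(1)$. Its variance is $O(m^2/T)$, by Lemma A.1(b) applied to $\xi_J^2/m^2$. Hence $\hat\sigma^2-\sigma_T^2\to0$ in probability, and (b) follows from (a). ∎

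### A.3. Proof of Theorem 4.1

Under either condition on $L$ we have $h\ge2w$ and $\beta(h-w)\le T^{-4}$. Since $L\ge20h$, each rate function has at most one change point in $I_{j-2}\cup\dots\cup I_{j+12}$. Write $\delta_k$ for the heights of all change points of both rates, and put
$$A=\frac1n\sum_k\frac{h\delta_k^2}{1+h\delta_k^2},\qquad a=hT^{-1/4}.$$

By (4) and Definition 2.2,
$$R_j=h\rho+b_j+\tilde R_j,\qquad b_j=\sum_{t\in I_j}(f_t-f_{t+w})(g_t-g_{t-w}).$$
If $b_j\ne0$, then *both* rates have a change point in $I_{j-1}\cup I_j\cup I_{j+1}$. If their heights are $\delta$ and $\delta'$, then $|b_j|\le(w+1)|\delta\delta'|\le C$.

By Lemma A.1(b), all moments of $\tilde G^{(i)}_{j,k}$ and of $\tilde R_j/\sqrt h$ are bounded. We also use that a random variable $\zeta$ with mean $z$ and variance $v$ satisfies

$$\frac1{1+z^2+v}\le\mathbb E\frac1{1+\zeta^2}\le\frac{2(1+v)}{1+z^2}.\tag{13}$$

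The left inequality is Jensen's. The right one follows from $1+z^2\le2(1+\zeta^2)(1+\tilde\zeta^2)$.

**Lemma A.4.** *We have $\mathbb E\bar V\ge c$ and $\sum_j|b_j|\,\mathbb EV_j\le CnA/h$.*

*Proof.* The set $I_{j-2}\cup\dots\cup I_{j+2}$ contains a change point for at most $10(T/L+1)\le n/2+18$ values of $j$. For the other values both filters in $V_j$ are centered, and Jensen's inequality gives $\mathbb EV_j\ge c$.

If $b_j\ne0$, the two filters have means $\sqrt h\delta$ and $\sqrt h\delta'$. Say $|\delta|\ge|\delta'|$. Then (13) gives $|b_j|\mathbb EV_j\le C\delta^2/(1+h\delta^2)$. Each change point occurs in this way for at most three values of $j$. ∎

**Lemma A.5.** *All moments of $W_j$ are bounded. If $b_j\ne0$, then $|\mathbb EW_j|\le CT^{-2}$. Moreover, $\mathbb E\bar W\ge cA-C/n$.*

*Proof.* Consider the $i$th summand of $W_j$. Abbreviate $G_k=G^{(i)}_{j+7,k}$ and $z_k=\mathbb EG_k$ for $k=1,3,5$. The rate $\lambda_i$ is monotone on $I_{j+2}\cup\dots\cup I_{j+12}$, because it has at most one jump there. Hence $z_1z_3\ge0$ and $|z_1|,|z_3|\le|z_5|$. For $k=1,3$ it follows that
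$$\frac{|G_k|}{\sqrt{1+G_5^2}}\le\frac{|G_5|+|\tilde G_5|+|\tilde G_k|}{\sqrt{1+G_5^2}}\le1+|\tilde G_5|+|\tilde G_k|.$$
This bounds the moments. It does so also under the law that makes the six blocks $I_{j+2},I_{j+4},\dots,I_{j+12}$ independent. By Lemma A.1(a), the summand has expectation

$$z_1z_3\,\mathbb E^*\frac1{1+G_5^2}+O(T^{-2}).\tag{14}$$

If $b_j\ne0$, then $\lambda_i$ has a change point in $I_{j-1}\cup I_j\cup I_{j+1}$. It is therefore constant on the six blocks, and $z_1=0$. This proves the second claim.

The main term of (14) is always nonnegative. If $\lambda_i$ has a change of height $\delta$ in $I_{j+7}$, then $z_1=z_3=z_5=\sqrt h\delta$, and by (13) the main term is at least $c\,h\delta^2/(1+h\delta^2)$. At most four change points lie in none of the blocks $I_{j+7}$. Summing over $i$ and $j$ proves the third claim. ∎

*Proof of Theorem 4.1.* By Lemma A.1(a), $\mathbb EV_j\tilde R_j$ and $\mathbb EW_j\tilde R_j$ are $O(T^{-2}\sqrt h)$. Apply Lemma A.1(b) to $V_j$, $W_j$, $V_j\tilde R_j/\sqrt h$ and $W_j\tilde R_j/\sqrt h$. Together with Lemma A.5, this gives $\operatorname{Var}\bar V+\operatorname{Var}\bar W\le C/n$ and

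$$\Big\|\sum_j(V_j\tilde R_j+\tilde V_jb_j)\Big\|_2+\Big\|\sum_jW_j(\tilde R_j+b_j)\Big\|_2\le C\sqrt T.\tag{15}$$

Since $|\rho|\le C$, the truncation can only reduce the error. Note that $nh\ge T/2$. We distinguish three events.

On $\{\bar W\ge a\}$ the error is at most $|\sum_jW_j(\tilde R_j+b_j)|/(nha)$. By (15), this event contributes at most $CT^{-1/2}/a=CT^{-1/4}/h$ to the risk.

The event $\{\bar W<a,\ \bar V<\mathbb E\bar V/2\}$ has probability at most $C/n\le CT^{-3/4}$, by Lemma A.4 and Chebyshev's inequality. Because of the truncation it contributes at most $CT^{-1/2}$.

On $\{\bar W<a,\ \bar V\ge\mathbb E\bar V/2\}$, Lemma A.4 bounds the error by
$$\frac CT\Big|\sum_j(V_j\tilde R_j+\tilde V_jb_j)\Big|+\frac{CA}{h^2}.$$
On this event Lemma A.5 gives $A\le C(a+|\bar W-\mathbb E\bar W|+1/n)$. The right-hand side has expectation at most $C(a+n^{-1/2})\le Ca$. So the contribution is at most $CT^{-1/2}+CT^{-1/4}/h$.

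Finally, $T^{-1/4}/h\le Cr_{T,L}$. ∎

*Proof of (9).* Now $R_j=h\rho_j+b_j+\tilde R_j$ with $\rho_j\in[\rho_-,\rho_+]$. The terms involving $b_j+\tilde R_j$ are bounded exactly as above. The $V$-weighted mean of the $\rho_j$ lies in $[\rho_-,\rho_+]$.

For the $W$-weighted mean, (14) gives $\mathbb EW_j\ge-CT^{-2}$. By Lemma A.1(b), the negative parts of $\sum_jW_j(\rho_j-\rho_-)$ and $\sum_jW_j(\rho_+-\rho_j)$ therefore have expectation at most $C(\rho_+-\rho_-)\sqrt n$. On $\{\bar W\ge a\}$ they are divided by $n\bar W\ge na$, and $1/(a\sqrt n)\le CT^{-1/4}$. ∎

### A.4. Proof of Theorem 4.2 and Proposition 5.1

We compare two priors on $\mathscr P(L)$ under which the low-order moments of the data agree, a principle used for instance by Cai and Low (2011). Constant synchrony has to be imitated in every bin while the spacing is respected, so our priors are not products over time. We join them by a path and bound the Fisher information along it by local terms.

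We may assume that $L$ is an integer, since rounding up shrinks $\mathscr P(L)$ and changes $r_{T,L}$ by a factor of at most two. In $\mathscr P(L)$ the bin counts are sufficient.

**Construction A.6.** Let $0<\delta\le1/8$, $\theta\in[0,1]$ and $n=\lceil T/L\rceil+20$. Arrange $nL$ bins on a circle, divided into cells $J_1,\dots,J_n$ of $L$ bins each. Only the first $T$ bins are observed.

Each cell $j$ has a fair bit $\eta_j\in\{0,1\}$ and a *mark* $(\kappa_j,t_j,s_j,s_j',y_j,y_j')$. Here $\kappa_j$ is a fair bit, $t_j$ is uniform on $J_j$, and $s_j,s_j'$ are fair signs. The pair $(y_j,y_j')$ takes the value $(y,y')\in\{\pm1\}^2$ with probability $(1+\theta yy')/4$. Apart from the dependence within this pair, all these latent variables are independent. Put
$$\chi_j=\kappa_j\eta_j(1-\eta_{j-1})(1-\eta_{j-2})$$
and
$$f_t=1+\delta\sum_j\chi_j\big[(s_j+y_j)\mathbf 1\{t=t_j\}+2s_j\mathbf 1\{t_j<t\le t_j+L\}\big].$$
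Define $g_t$ in the same way from $s_j',y_j'$. Given the rates, generate Poisson processes with injected pairs and synchrony
$$\rho_\theta=(1-\theta)\rho_0,\qquad \rho_0=\frac{\delta^2}{16L}.$$
Let $P_\theta$ be the law of the vector $\mathbf N$ of all counts.

We call the $j$th summand *bump $j$*. Since $s_j+y_j\in\{0,2s_j\}$, a bump with $\chi_j=1$ has constant height $\pm2\delta$ and length $L$ or $L+1$. It lies in $J_j\cup J_{j+1}$. Indices with $\chi_j=1$ differ by at least three, so a whole cell separates any two bumps. Every realization thus belongs to $\mathscr P(L)$. For $\theta=1$ it satisfies $H_0$, and for $\theta=0$ it has synchrony $\rho_0$.

The sign $y_j$ decides whether bin $t_j$ takes the higher or the lower of the two adjacent rates. Correlating these decisions imitates synchrony. Indeed, $P(\chi_j=1,t_j=t)=1/(16L)$ for $t\in J_j$, and therefore

$$\mathbb E_\theta X_sY_t=1+(\theta\rho_0+\rho_\theta)\mathbf 1\{s=t\}=1+\rho_0\mathbf 1\{s=t\}.\tag{16}$$

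*Proof of Proposition 5.1.* Take $\delta=1/8$. The law of each single train does not depend on $\theta$. By (16) and the uniform placement within bins, neither does the mean of the bilinear term. So the estimator has the same mean under $P_0$ and $P_1$, whereas the synchrony differs by $1/(1024L)$. ∎

**Proposition A.7.** *If $L\le T$ and $x:=\delta^2L\le1$, then the total variation distance between $P_0$ and $P_1$ is at most $C\sqrt T\,\delta^4$.*

*Proof. Step 1: localization of the score.* Fix $\theta\in(0,1)$. Let $q_{\theta,t}$ be the probability function of $(X_t,Y_t)$ given the latent variables. The score of the joint law of counts and latent variables is $S=\sum_jS_j$, where
$$S_j=\frac{y_jy_j'}{1+\theta y_jy_j'}+\sum_{t\in J_j}\partial_\theta\log q_{\theta,t}(X_t,Y_t),\qquad\mathbb E_\theta S_j=0.$$
The score of $P_\theta$ is $\mathbb E_\theta[S\mid\mathbf N]$. Hence the distance in question is at most

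$$\frac12\int_0^1\big\|\mathbb E_\theta[S\mid\mathbf N]\big\|_{L^2(P_\theta)}\,d\theta.\tag{17}$$

For given $j$, call $\eta_{j-2},\eta_{j-1},\eta_j$ and the marks of cells $j-2,\dots,j+2$ *hidden*. Let $\mathcal G_j$ be generated by all other latent variables, and put $\hat S_j=\mathbb E_\theta[S_j\mid\mathbf N,\mathcal G_j]$.

The hidden variables affect only bumps $j-2,\dots,j+2$, which lie in $D=J_{j-2}\cup\dots\cup J_{j+3}$. Given $\mathcal G_j$, the counts outside $D$ are independent of the hidden variables and the counts $\mathbf N_D$ in $D$. So $\hat S_j$ is a function of $\mathbf N_D$ and of the latent variables of cells $j-5,\dots,j+3$. In particular, $\hat S_j$ and $\hat S_k$ are independent if the circular distance between $j$ and $k$ exceeds eight. Since $\mathbb E_\theta[S\mid\mathbf N]=\mathbb E_\theta[\sum_j\hat S_j\mid\mathbf N]$, we obtain

$$\big\|\mathbb E_\theta[S\mid\mathbf N]\big\|_2^2\le17\sum_j\mathbb E_\theta\hat S_j^2.\tag{18}$$

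*Step 2: passage to generating functions.* Fix $j$ and condition on $\mathcal G_j$. Write $P'$ and $\mathbb E'$ for the conditional law and expectation. With $\nu(z)=\mathbb E'[S_j\mathbf 1\{\mathbf N_D=z\}]$ we have
$$\mathbb E'\hat S_j^2=\sum_z\frac{\nu(z)^2}{P'(\mathbf N_D=z)}.$$

Let $f^0,g^0$ be the rates without the five hidden bumps. Let $\Pi$ be the law of independent Poisson variables with means $f_t^0-\rho_\theta$ and $g_t^0-\rho_\theta$, $t\in D$. These means are at least $1/2$. With probability $2^{-5}e^{-6L\rho_\theta}\ge c$, the five hidden bits $\kappa_k$ vanish and no pair is injected in $D$. Thus $P'(\mathbf N_D=z)\ge c\,\Pi(z)$, and Lemma A.3 gives

$$\mathbb E'\hat S_j^2\le C\,\mathbf E|F|^2,\tag{19}$$

where $F$ is the transform of $\nu$. We denote its arguments by $u_t$ for $X_t$ and $v_t$ for $Y_t$. Under $\mathbf E$ they have variances at most two.

Given the latent variables, the expectation of $(1+u_t)^{X_t}(1+v_t)^{Y_t}$ is $\exp(f_tu_t+g_tv_t+\rho_\theta u_tv_t)$. Differentiation in $\theta$ multiplies it by $-\rho_0u_tv_t$. Put
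$$\Xi=\sum_{t\in D}\big((f_t-f_t^0)u_t+(g_t-g_t^0)v_t\big),\qquad\Sigma=\sum_{t\in D}(u_t+v_t+u_tv_t).$$
Then
$$F=e^{\rho_\theta\Sigma}\Big(\mathbb E'\Big[\frac{y_jy_j'}{1+\theta y_jy_j'}\,e^\Xi\Big]-\rho_0\,\mathbb E'[e^\Xi]\sum_{t\in J_j}u_tv_t\Big).$$

Consider the first expectation. On $\{\chi_j=0\}$ the form $\Xi$ does not involve $(y_j,y_j')$, so the contribution is zero. For $t\in J_j$, the event $\{\chi_j=1,t_j=t\}$ depends only on hidden variables and has probability $1/(16L)$. On this event the other four hidden bumps are absent. Summing over the four signs of cell $j$ gives $\delta^2\phi_t(u)\phi_t(v)$, where
$$\phi_t(u)=\frac{\sinh(\delta u_t)}\delta\,\cosh\big(\delta u_t+2\delta(u_{t+1}+\dots+u_{t+L})\big).$$

In the second expectation, reversing all hidden signs preserves their law and turns $\Xi$ into $-\Xi$. Hence $\mathbb E'e^\Xi=\mathbb E'\cosh\Xi$. With $\Delta_t=\phi_t(u)\phi_t(v)-u_tv_t$ we arrive at

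$$F=\rho_0\,e^{\rho_\theta\Sigma}\Big(\sum_{t\in J_j}\Delta_t-\mathbb E'[\cosh\Xi-1]\sum_{t\in J_j}u_tv_t\Big).\tag{20}$$

*Step 3: bounds under the Gaussian measure.* All norms now refer to $\mathbf E$. We have $|u_t+v_t+u_tv_t|\le1+|u_t|^2+|v_t|^2$ and $L\rho_\theta\le1/1024$. The variables $|u_t|^2,|v_t|^2$ are independent and exponential with means at most two. Hence
$$\|e^{\rho_\theta\Sigma}\|_4^4\le\big(e^{4\rho_\theta}(1-8\rho_\theta)^{-2}\big)^{6L}\le C.$$

If $\zeta$ is a centered complex Gaussian variable with variance at most $Cx$, then $\|\cosh\zeta-1\|_{16}\le Cx$, because $|\cosh\zeta-1|\le|\zeta|^2e^{|\zeta|}$ and $x\le1$. This applies to $\Xi$ for every value of the hidden variables. Minkowski's inequality gives
$$\|\mathbb E'[\cosh\Xi-1]\|_8\le Cx.$$
It also applies to the argument of the hyperbolic cosine in $\phi_t$. Together with $\|\delta^{-1}\sinh(\delta u_t)-u_t\|_{16}\le C\delta^2\le Cx$, this gives $\|\phi_t(u)-u_t\|_8\le Cx$. The same holds for $v$, so $\|\Delta_t\|_4\le Cx$.

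Order $D$ from left to right. The variable $\Delta_t$ depends only on $(u_s,v_s)_{s\ge t}$. As a function of $u_t$ it is entire, grows at most exponentially, and vanishes at $u_t=0$. By rotational invariance and the mean value property, its integral over $u_t$ is zero. So the $\Delta_t$ are martingale differences in reversed time, and so are the $u_tv_t$.

For $p\ge2$, martingale differences satisfy $\|\sum_t\Delta_t\|_p^2\le C_p\sum_t\|\Delta_t\|_p^2$ by the inequalities of Burkholder (1973) and Minkowski. Therefore
$$\Big\|\sum_{t\in J_j}\Delta_t\Big\|_4\le Cx\sqrt L,\qquad\Big\|\sum_{t\in J_j}u_tv_t\Big\|_8\le C\sqrt L.$$
Hölder's inequality in (20) now gives
$$\|F\|_2\le C\rho_0x\sqrt L\le C\delta^4\sqrt L,$$
uniformly in $\theta$ and in the conditioning. By (19), the right-hand side of (18) is at most $CnL\delta^8\le CT\delta^8$. The assertion follows from (17). ∎

*Proof of Theorem 4.2.* Let $c_1\in(0,1/8]$.

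If $L\le T^{1/4}$, take $\delta=c_1T^{-1/8}$ in Construction A.6. Then $\delta^2L\le1$, and by Proposition A.7 the distance between $P_0$ and $P_1$ is at most $Cc_1^4$. Their synchrony differs by
$$\rho_0=\frac{c_1^2}{16\,T^{1/4}L}\ge\frac{c_1^2}{32}\,r_{T,L}.$$

If $L>T^{1/4}$, take both rates equal to one, and compare synchrony zero with $\rho_0=c_1T^{-1/2}\ge c_1r_{T,L}/2$. Lemma A.3, with $F=\exp(\rho_0\sum_{t\le T}u_tv_t)$, shows that the chi-squared divergence is $(1-\rho_0^2)^{-T}-1\le Cc_1^2$.

In both cases the total variation distance is at most $\varepsilon$ for small $c_1$. The two error probabilities of any test, averaged over the priors, then sum to at least $1-\varepsilon$. For an estimator, $|\check\rho|+|\check\rho-\rho_0|\ge\rho_0$ shows that the two averaged risks sum to at least $(1-\varepsilon)\rho_0$. Taking $\varepsilon=1/2$ gives the last claim. ∎
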